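\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\oi}[2]{\mathopen{]}#1,#2\mathclose{[}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\apr}{\rightsquigarrow}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ad}{ad}

\title{Exact Controllability Analysis of Many-Particle Acoustic Manipulation with Three or More One-Dimensional Standing Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching between the resonance modes of a microfluidic channel moves all suspended particles with one shared input. This paper solves the point-to-point steering problem, away from the walls, for the ideal one-dimensional model with non-interacting particles of nonzero acoustic contrast. Suppose that the first $N\ge3$ modes are available, and consider configurations in which all particles are off the channel center and farther than $1/(2N)$ channel heights from the walls. One such configuration can be steered exactly to another if and only if each particle stays in its half of the channel and identical particles keep the order of their distances to the nearest wall. The number of particles is arbitrary, and their contrast factors may have either sign. Both the wall distance and the threshold of three modes are sharp. For $n$ distinct particles of positive contrast and $N\ge4$, the optimal worst-case number of switches is of order $n+\log N$.
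\end{abstract}
{\keywords Acoustic manipulation, Exact controllability, Switched systems}

\section{Introduction}

Acoustic radiation forces are used in Lab-on-Chip devices to move cells and other small particles without contact \cite{bruus}. A single resonance collects the particles at fixed positions. Combining two resonances shifts these positions \cite{glynne}, and experiments with many resonances show that several objects can be guided to individual targets \cite{zhou,shaglwf}.

The theory is less developed. Wu, Perticarari and Baasch \cite{wu} formulated the ideal one-dimensional (1D) device as a nonlinear control system with $n$ particles and $N$ modes. Their main result \cite[Theorem 1]{wu} concerns two particles with different coefficients. It states that the reachability sets become dense in each quadrant of the state space as $N\to\infty$. The argument starts from a computed graph of stable equilibria, and an extension to more particles is announced. The same authors \cite{perticarari} then studied the states at which the available velocities contain the origin in the interior of their convex hull. For one particle they identified the wall layers of width $1/(2N)$ in which this test fails. For several particles, their simulations indicate that the test holds on a fraction of about $1-n/N$ of the states. The test can never hold with fewer than $n+1$ modes \cite{zhou,shaglwf,wu}.

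This leaves open which configurations can be reached with a fixed number of modes, and whether that number has to grow with $n$. In other settings, a fixed family of vector fields is known to steer arbitrarily many points at once \cite{agrachevsarychev,cuchiero,cheng}. Those results use inputs of both signs. An acoustic mode enters through its energy and cannot be played backward, which is the main difficulty here.

The paper makes three contributions.
\begin{itemize}
\item For every $N\ge3$, every $n$ and all nonzero coefficients, we find the exact reachable set of every state outside the wall layers (Theorem \ref{thm:main}). Between such states, the only obstructions are the channel center and the order of identical particles. Only $2+\lceil\log_2(N-1)\rceil$ of the $N$ modes are used.
\item We show that three modes are needed. No pair of modes controls two distinct particles of positive contrast throughout a maximal interval on which it controls one (Theorem \ref{thm:two}).
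\item For distinct positive coefficients and $N\ge4$, we show that $2n+\lceil\log_2(N-1)\rceil$ switches suffice between any two states outside the wall layers. This order of growth is optimal (Theorem \ref{thm:arcs}).
\end{itemize}

{\it Notations:} We write ${\rm I}_n=\{1,\dots,n\}$ and $\oi{a}{b}$ for an open interval. The vector of ones is $\one$, and $\ii$ is the imaginary unit. For vector fields, $\ad_fg=[f,g]$ is the Lie bracket.

\section{Modeling and Problem Formulation}

\subsection{The 1D multi-particle model}

We use the model of \cite{wu}, which neglects inertia, noise and interactions between particles. With the channel height scaled to one, the positions $x_i\in[0,1]$ obey
\begin{equation}\label{eq:x}
\dot x_i=A_i\,u\sin(2\pi u x_i),\qquad i\in{\rm I}_n,\quad u\in{\rm I}_N .
\end{equation}
The coefficient $A_i$ is proportional to the squared radius and to the contrast factor of particle $i$. We assume throughout that $A_i\ne0$. A particle is {\it positive} or {\it negative} according to the sign of $A_i$, and two particles are {\it identical} if their coefficients are equal.

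The points $0$, $1/2$ and $1$ are fixed by all modes. Particles located there never move, and we disregard them. The others remain in their half of the channel. Since \eqref{eq:x} is unchanged when any one $x_i$ is replaced by $1-x_i$, we may work with
\[
\theta_i=2\pi\min\{x_i,1-x_i\}\in\oi{0}{\pi}.
\]
After rescaling the time spent in mode $u$ by $2\pi u$, the system reads
\begin{equation}\label{eq:sys}
\dot\theta_i=A_i\,s_u(\theta_i),\qquad s_u(y)=\sin(uy).
\end{equation}
We denote the vector field \eqref{eq:sys} by $f_u$.

\subsection{Mode switching and mode mixing}

An {\it arc} is a pair $(g,t)$ consisting of a function $g$ and a duration $t\ge0$. A {\it switching control} is a finite sequence of arcs with $g\in\{s_1,\dots,s_N\}$. In a {\it mixed control}, each $g$ may be any nonnegative linear combination of these functions.

Let $\varphi^a_w$ be the map obtained by solving $\dot y=a\,g(y)$ along the successive arcs of a control $w$. It is an increasing diffeomorphism of $[0,\pi]$, and $w$ sends $\theta_i$ to $\varphi_w^{A_i}(\theta_i)$. If $\bar w$ lists the same arcs in the opposite order, then
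\begin{equation}\label{eq:rev}
(\varphi^a_w)^{-1}=\varphi^{-a}_{\bar w}.
\end{equation}
Linearization at the common fixed point $\pi$ gives
\begin{equation}\label{eq:tau}
(\varphi^a_w)'(\pi)=e^{a\tau(w)},\qquad \tau(w)=\sum t\,g'(\pi),
\end{equation}
where the sum runs over the arcs of $w$.

We write $\theta\to\theta'$ if a switching control sends $\theta$ exactly to $\theta'$. These states $\theta'$ form the {\it reachable set} of $\theta$. We write $\theta\apr\theta'$ if $\theta'$ lies in its closure. Mixed controls will serve only as a tool, through the following standard fact.

\begin{lemma}\label{lem:mix}
The relation $\apr$ is transitive. If a sequence of mixed controls sends $\theta$ to states converging to $\theta'$, then $\theta\apr\theta'$.
\end{lemma}

\begin{proof}
Transitivity holds because each control acts continuously on the state. By the Lie--Trotter product formula, the effect of an arc $(\sum_uc_us_u,t)$ is the limit, as $k\to\infty$, of $k$ repetitions of the arcs $(s_u,c_ut/k)$ with $c_u>0$. Hence the endpoints of mixed controls lie in the closure of the reachable set, and so do their limits.
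\end{proof}

\subsection{Obstructions to reachability}

Two states $\theta,\theta'$ are {\it equally ordered} if
\[
\sgn(\theta_i-\theta_j)=\sgn(\theta'_i-\theta'_j)\quad\text{whenever }A_i=A_j .
\]
For distinct coefficients this is no restriction. We also define
\begin{align*}
S_N&=\{\theta\in\oi{0}{\pi}^n:\ \theta_i>\pi/N\text{ whenever }A_i<0\},\\
T_N&=\{\theta\in\oi{0}{\pi}^n:\ \theta_i>\pi/N\text{ whenever }A_i>0\},\\
B_N&=S_N\cap T_N=\oi{\pi/N}{\pi}^n .
\end{align*}
The inequality $\theta_i>\pi/N$ says that particle $i$ is farther than $1/(2N)$ from both walls.

\begin{lemma}\label{lem:obs}
Suppose that $\theta\to\theta'$. Then the two states are equally ordered. Moreover, $\theta\in T_N$ implies $\theta'\in T_N$, and $\theta'\in S_N$ implies $\theta\in S_N$.
\end{lemma}

\begin{proof}
Identical particles are moved by the same increasing map. Since $s_u(\pi/N)\ge0$ for all $u\in{\rm I}_N$, a positive particle cannot reach $\pi/N$ from above. The last claim follows from this and \eqref{eq:rev}.
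\end{proof}

\section{Global Controllability Analysis}\label{sec:global}

Throughout this section $N\ge3$. We first treat distinct positive coefficients. That case is then used to approximate the backward flows of modes 2 and 3 for arbitrary particles. Enlarging a system by flows that it can approximate is a classical strategy \cite{jurdjevic}. The work lies in constructing these approximations.

We shall use the increasing diffeomorphisms
\begin{align*}
h_2&:\oi{0}{\pi}\to\R, & h_2(y)&=-\cot y,\\
h_3&:\oi{\pi/3}{\pi}\to\R, & h_3(y)&=\tfrac32\tan(3y/2).
\end{align*}
They vanish at $\pi/2$ and $2\pi/3$ respectively, with $h_2'(\pi/2)=1$ and $h_3'(2\pi/3)=9/4$. Let $\phi_u^t$, $t\in\R$, be the flow of $\dot y=s_u(y)$. The identities $h_2's_2=-2h_2$ and $h_3's_3=3h_3$ give
\begin{equation}\label{eq:lin}
h_2\circ\phi_2^t=e^{-2t}h_2,\qquad h_3\circ\phi_3^t=e^{3t}h_3 .
\end{equation}
Furthermore,
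\begin{equation}\label{eq:pole}
\lim_{y\uparrow\pi}(\pi-y)h_2(y)=\lim_{y\uparrow\pi}(\pi-y)h_3(y)=1 .
\end{equation}

\subsection{Distinct positive particles}

Put $K=\lceil\log_2(N-1)\rceil$ and
\[
u_k=1+\left\lceil\frac{N-1}{2^{k-1}}\right\rceil,\qquad k\in{\rm I}_K .
\]
Then $u_1=N$, $u_K=3$, and $u_k<2u_{k+1}$ for $k<K$. The first lemma passes from the equilibria of one mode to those of the next, as in the graph of \cite{wu}.

\begin{lemma}\label{lem:ladder}
Finitely many negative particles in $\oi{\pi/N}{\pi}$ can be brought simultaneously as close to $2\pi/3$ as desired by $K$ arcs, with modes $u_1,\dots,u_K$.
\end{lemma}

\begin{proof}
Under mode $u_k$, a negative particle in $\oi{\pi/u_k}{2\pi/u_k}$ converges to the equilibrium $2\pi/u_k$. A particle at or above this equilibrium remains so. For $k<K$ we have $2\pi/u_k>\pi/u_{k+1}$, so a long enough arc takes all the particles from $\oi{\pi/u_k}{\pi}$ into $\oi{\pi/u_{k+1}}{\pi}$. After $K-1$ arcs they lie in $\oi{\pi/3}{\pi}$. There, by \eqref{eq:lin}, mode 3 makes them converge to $2\pi/3$.
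\end{proof}

The next lemma is a version of the linearization test. Using unequal rates to separate agents that share an input is a familiar idea in robotics, see e.g.\ \cite{becker}.

\begin{lemma}\label{lem:local}
Let the $A_i$ be positive and distinct. Let $u\in\{3,4\}$ with $u\le N$, and put $p=2\pi/u$. Then $p\one$ has a neighborhood $U_u$ in which any state can be sent to any other by $2n$ arcs. These use only the modes $1$, $u-1$ and $u$, and the last arc has mode $u$.
\end{lemma}

\begin{proof}
We have $s_u(p)=0$, $s_u'(p)=u$, and $b:=s_1(p)=-s_{u-1}(p)>0$. A {\it pulse} of size $c\in\R$ is the arc $(s_1,c)$ if $c\ge0$ and the arc $(s_{u-1},-c)$ if $c<0$. It moves particle $i$ from $p+\delta$ to
\[
p+\delta+bA_ic+O(c^2+\delta^2).
\]
The arc $(s_u,1)$ moves it from $p+\delta$ to $p+e^{uA_i}\delta+O(\delta^2)$.

Start at $p\one+d$ and apply pulses $c_1,\dots,c_n$, each followed by $(s_u,1)$. The final state is $p\one+E(c,d)$, where $E$ is continuous and
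\[
E(c,d)=Dc+O(|c|^2+|d|),\quad D_{ik}=bA_ie^{uA_i(n+1-k)} .
\]
Up to nonzero row factors and the order of its columns, $D$ is a Vandermonde matrix with the distinct nodes $e^{uA_i}$. It is therefore invertible.

For a target $p\one+d'$, set $\Psi(c)=c-D^{-1}(E(c,d)-d')$. For small arguments there is a constant $C$ with
\[
|\Psi(c)|\le C(|c|^2+|d|+|d'|).
\]
Fix a small $\rho\le1/(2C)$. If $|d|,|d'|\le\rho/(4C)$, then $\Psi$ maps the ball $|c|\le\rho$ into itself. By Brouwer's theorem it has a fixed point, and there $E(c,d)=d'$.
\end{proof}

\begin{lemma}\label{lem:distinct}
Let the $A_i$ be positive and distinct. Then every $\theta\in\oi{0}{\pi}^n$ can be sent to every $\theta'\in\oi{\pi/3}{\pi}^n$ by a switching control with modes $1,2,3$.
\end{lemma}

\begin{proof}
We mix the first two modes, as in \cite{glynne}. The function
\[
s_1(y)+s_2(y)=(1+2\cos y)\sin y
\]
is positive on $\oi{0}{2\pi/3}$ and negative on $\oi{2\pi/3}{\pi}$. It thus drives all particles to $2\pi/3$, and by Lemma \ref{lem:mix} a switching control sends $\theta$ into $U_3$. By \eqref{eq:lin}, the backward trajectory of mode 3 through $\theta'$ also enters $U_3$. Lemma \ref{lem:local} joins the two pieces.
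\end{proof}

\subsection{Transport with prescribed derivatives}

Identical particles close to one another move according to the derivative of $\varphi_w^a$. We now prescribe this derivative, together with the quantity $\tau(w)$ of \eqref{eq:tau}.

\begin{lemma}\label{lem:deriv}
Let $a_1,\dots,a_m$ be distinct positive numbers and let $\mu>0$. There is a mixed control $w$, built from modes $1,2,3$, such that $\tau(w)=0$ and
\[
\varphi_w^{a_j}(\pi/2)=2\pi/3,\quad(\varphi_w^{a_j})'(\pi/2)=\mu,\quad j\in{\rm I}_m .
\]
\end{lemma}

\begin{proof}
Consider the mixture $g=2s_1+3s_2+2s_3$, that is,
\[
g(y)=(3+4\cos y)\sin 2y .
\]
It vanishes at $\pi/2$ and at $q=\arccos(-3/4)\in\oi{\pi/2}{\pi}$, and
\[
g'(\pi/2)=-6,\qquad g'(q)=21/8,\qquad g'(\pi)=-2 .
\]
Take $m$ auxiliary particles with coefficients $a_1,\dots,a_m$. By Lemma \ref{lem:distinct}, there is a control $w_0$ under which they start at $\frac\pi2\one$, visit each of the $2^m$ states $z\in\{\pi/2,q\}^m$, and end at $\frac{2\pi}3\one$. For any control $w$, define $\Lambda(w)\in\R^{m+1}$ by
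\[
\Lambda_j(w)=\frac{\log(\varphi_w^{a_j})'(\pi/2)}{a_j}\ \ (j\in{\rm I}_m),\quad\Lambda_{m+1}(w)=\tau(w).
\]

Insert an arc $(g,t)$ into $w_0$ at the visit to $z$. The auxiliary particles do not move during this arc, so the rest of their path is unchanged. By the chain rule, $\Lambda$ changes by $t\,d_z$, where
\[
d_z=\big(g'(z_1),\dots,g'(z_m),-2\big).
\]
Likewise, an arc $(s_2,t)$ inserted at the start changes $\Lambda$ by $t\,d_*$, where $d_*=(-2,\dots,-2,2)$. These insertions are independent of each other. Hence we can realize every value in $\Lambda(w_0)+\mathcal C$, where $\mathcal C$ is the convex cone generated by $d_*$ and the $d_z$.

The convex hull of the $d_z$ is $[-6,21/8]^m\times\{-2\}$, and
\[
d_{q\one}+\tfrac{21}{16}d_*=(0,\dots,0,5/8).
\]
Thus $\mathcal C$ contains $[-6,21/8]^m\times[-2,\infty\mathclose{[}$, which is a neighborhood of the origin. It follows that $\mathcal C=\R^{m+1}$. Choose the insertions so that $\Lambda_j=(\log\mu)/a_j$ for $j\in{\rm I}_m$ and $\Lambda_{m+1}=0$.
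\end{proof}

\subsection{Reversing modes 2 and 3}

For the rest of this section the $A_i$ are arbitrary nonzero numbers. Let $J=\oi{2\pi/3}{\pi}$, and define the increasing bijection
\[
H=h_3^{-1}\circ h_2:\ \oi{\pi/2}{\pi}\to J .
\]
We let $H$ act on states coordinatewise. To realize it, we compress the particles with mode 2, transport them, and expand them with mode 3. Rescaling of this kind at hyperbolic fixed points is a known device for groups of 1D diffeomorphisms, see e.g.\ \cite{rebelo}.

\begin{lemma}\label{lem:limit}
Let $\mathcal A$ be a finite set of nonzero numbers and let $\lambda>0$. There are mixed controls $w_T$, built from modes $1,2,3$, such that for all $a\in\mathcal A$, as $T\to\infty$,
\begin{align*}
\varphi^a_{w_T}(y)&\longrightarrow h_3^{-1}(\lambda h_2(y)) &&\text{if }a>0,\ y\in\oi{0}{\pi},\\
\varphi^a_{w_T}(y)&\longrightarrow H(y) &&\text{if }a<0,\ y\in\oi{\pi/2}{\pi}.
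\end{align*}
\end{lemma}

\begin{proof}
Take $w$ from Lemma \ref{lem:deriv}, applied to the positive elements of $\mathcal A$ with $\mu=4\lambda/9$. If there are none, let $w$ be empty. Let $w_T$ consist of $(s_2,T/2)$, then $w$, then $(s_3,T/3)$.

Put $\xi=h_2(y)$ and $G_a=h_3\circ\varphi_w^a\circ h_2^{-1}$. By \eqref{eq:lin},
\begin{equation}\label{eq:renorm}
h_3\big(\varphi^a_{w_T}(y)\big)=e^{aT}G_a(e^{-aT}\xi)
\end{equation}
whenever the right-hand side is defined.

Let $a>0$. Then $G_a$ is defined near $0$, with $G_a(0)=0$ and $G_a'(0)=9\mu/4=\lambda$. So \eqref{eq:renorm} tends to $\lambda\xi$.

Let $a<0$ and $y>\pi/2$. Then $\xi>0$, and $e^{-aT}\xi$ tends to $+\infty$. The map $\varphi_w^a$ fixes $\pi$, and its derivative there is $e^{a\tau(w)}=1$. By \eqref{eq:pole}, $G_a(X)$ is defined for large $X$ and $G_a(X)/X$ tends to $1$. So \eqref{eq:renorm} tends to $\xi$.
\end{proof}

For $\lambda=1$ the limit does not depend on the sign of $a$. In view of \eqref{eq:rev}, this makes the inverse of $H$ available as well.

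\begin{lemma}\label{lem:reverse}
Let $\theta\in J^n$, $u\in\{2,3\}$ and $t\ge0$. Then
\[
\theta\apr\big(\phi_u^{-A_1t}(\theta_1),\dots,\phi_u^{-A_nt}(\theta_n)\big).
\]
\end{lemma}

\begin{proof}
Lemmas \ref{lem:mix} and \ref{lem:limit}, with $\lambda=1$, give
\begin{equation}\label{eq:H}
\alpha\apr H(\alpha),\qquad\alpha\in\oi{\pi/2}{\pi}^n .
\end{equation}
Next apply Lemma \ref{lem:limit} to $\mathcal A=\{-A_1,\dots,-A_n\}$ with $\lambda=1$. For each $i$, the increasing maps $\chi_T=\varphi_{w_T}^{-A_i}$ converge pointwise to $H$ on $\oi{\pi/2}{\pi}$. For $y$ in this interval and small $\epsilon>0$, we therefore have
\[
\chi_T(y-\epsilon)<H(y)<\chi_T(y+\epsilon)
\]
when $T$ is large. So $\chi_T^{-1}$ converges pointwise to $H^{-1}$ on $J$. By \eqref{eq:rev}, $\chi_T^{-1}=\varphi_{\bar w_T}^{A_i}$, and hence
\begin{equation}\label{eq:Hinv}
\alpha\apr H^{-1}(\alpha),\qquad\alpha\in J^n .
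\end{equation}

By \eqref{eq:lin}, the following identities hold on $J$ for every real $a$:
\begin{align*}
\phi_2^{-at}&=H^{-1}\circ\phi_3^{2at/3}\circ H,\\
\phi_3^{-at}&=H\circ\phi_2^{3at/2}\circ H^{-1}.
\end{align*}
The middle factors are produced, for all particles at once, by the arcs $(s_3,2t/3)$ and $(s_2,3t/2)$. These preserve $J$ and $\oi{\pi/2}{\pi}$ respectively. The claim follows from \eqref{eq:H}, \eqref{eq:Hinv} and transitivity.
\end{proof}

\subsection{The rank condition}

\begin{lemma}\label{lem:rank}
Let $\theta\in J^n$ be such that the pairs $(A_i,\theta_i)$ are distinct. Then the vectors $(\ad_{f_2}^kf_3)(\theta)$, $k\ge0$, span $\R^n$.
\end{lemma}

\begin{proof}
In the coordinates $\eta_i=\log h_2(\theta_i)$, the field $f_2$ has the constant components $-2A_i$. Using $\sin\theta_i=(1+e^{2\eta_i})^{-1/2}$ and $\sin3y=3\sin y-4\sin^3y$, we find that $f_3$ has components $A_i\psi(\eta_i)$, where
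\begin{equation}\label{eq:psi}
\psi(z)=\frac{3e^z-e^{-z}}{\sqrt{1+e^{2z}}},\qquad\psi(-z)=\frac{3-e^{2z}}{\sqrt{1+e^{2z}}}.
\end{equation}
With the principal square root, $\psi$ is holomorphic on the strip $\Sigma=\{|{\rm Im}\,z|<\pi/2\}$, and both formulas hold there. It is bounded near every point of the closed strip other than $\pm\ii\pi/2$.

The components of $\ad_{f_2}^kf_3$ are $(-2)^kA_i^{k+1}\psi^{(k)}(\eta_i)$. Suppose that a nonzero $\ell\in\R^n$ is orthogonal to all these vectors. Then all derivatives of $\sum_i\ell_iA_i\psi(\eta_i+A_it)$ vanish at $t=0$.

Discard the indices with $\ell_i=0$. Among the others choose $j$ with $|A_j|$ maximal, and put $\rho_i=A_i/A_j\in[-1,1]$. Substituting $z=\eta_j+A_jt$ and using the identity theorem, we get
\begin{equation}\label{eq:rel}
\sum_i\ell_iA_i\,\psi\big(\eta_i+\rho_i(z-\eta_j)\big)=0,\qquad z\in\Sigma .
\end{equation}

Let $z$ tend to $\ii\pi/2$ within $\Sigma$. The argument of the $i$-th term tends to one of $\pm\ii\pi/2$ only if $(A_i,\eta_i)=\pm(A_j,\eta_j)$. The plus sign forces $i=j$. The minus sign holds for at most one index $j'$, whose argument is then $-z$. All other terms stay bounded. Multiplying \eqref{eq:rel} by $\sqrt{1+e^{2z}}$ and using \eqref{eq:psi}, we obtain in the limit
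\[
4\ii\,\ell_jA_j+4\,\ell_{j'}A_{j'}=0,
\]
where the second term is absent if $j'$ does not exist. The imaginary part gives $\ell_j=0$, a contradiction.
\end{proof}

\subsection{Reachable sets of an $n$-particle system}

We recall two classical results \cite[Chapters 5 and 8]{agrachevsachkov}. Let $\Omega\subseteq\R^n$ be open and connected. Let $X,Y$ be smooth vector fields which, together with their iterated brackets, span $\R^n$ at each point of $\Omega$.
\begin{itemize}
\item (Chow--Rashevskii) Any two points of $\Omega$ are joined within $\Omega$ by finitely many trajectory segments of $\pm X$ and $\pm Y$.
\item (Krener) The points reached within $\Omega$ from a given point by finitely many forward trajectory segments of $X$ and $Y$ form a set with nonempty interior.
\end{itemize}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $N\ge3$ and $n\ge1$, and let $A_1,\dots,A_n$ be nonzero real numbers.
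\begin{enumerate}
\item[(a)] For $\theta\in S_N$ and $\theta'\in T_N$, we have $\theta\to\theta'$ if and only if the two states are equally ordered. The $K+2$ modes $1,2,u_1,\dots,u_K$ suffice for the transfer.
\item[(b)] The reachable set of any $\theta\in B_N$ is exactly
\[
\{\theta'\in T_N:\ \theta\text{ and }\theta'\text{ are equally ordered}\}.
\]
No state outside $B_N$ is mutually reachable with $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:obs} gives the necessity in (a), and it shows that (a) implies (b). So let $\theta\in S_N$ and $\theta'\in T_N$ be equally ordered. Identical particles with the same initial position have the same trajectory and the same target, and we keep only one of them. The pairs $(A_i,\theta_i)$ are then distinct. Let $\Omega$ consist of the states in $J^n$ that are equally ordered with $\theta$. This set is open and convex.

{\it Step 1: entering $\Omega$.} By Lemma \ref{lem:ladder}, we can move all negative particles into $\oi{\pi/2}{\pi}$. The positive ones remain in $\oi{0}{\pi}$. Now apply Lemma \ref{lem:limit} with a small $\lambda$. In the limit state, the negative particles lie in $J$ and the positive ones are close to $h_3^{-1}(0)=2\pi/3$. This state belongs to $\oi{\pi/2}{\pi}^n$, so \eqref{eq:H} leads on to a state in $J^n$. By Lemma \ref{lem:mix} and the openness of $J^n$, we have $\theta\to\alpha$ for some $\alpha\in J^n$. By Lemma \ref{lem:obs}, $\alpha\in\Omega$.

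{\it Step 2: leaving $\Omega$.} Changing the signs of all coefficients exchanges $S_N$ and $T_N$ and does not change $\Omega$. By Step 1, the system with coefficients $-A_i$ can be sent from $\theta'$ to some $\beta\in\Omega$. By \eqref{eq:rev}, $\beta\to\theta'$ in the original system.

{\it Step 3: moving within $\Omega$.} By Lemma \ref{lem:rank} and the Chow--Rashevskii theorem, any two points of $\Omega$ are joined within $\Omega$ by segments of $\pm f_2$ and $\pm f_3$. Forward segments are arcs, and backward segments are covered by Lemma \ref{lem:reverse}. Hence $\alpha\apr\gamma$ for every $\gamma\in\Omega$.

Krener's theorem, applied to $-f_2$ and $-f_3$ at $\beta$, gives a nonempty open set $O\subseteq\Omega$ such that $\gamma\to\beta$ for all $\gamma\in O$. The reachable set of $\alpha$ is dense in $\Omega$, so it contains some $\gamma\in O$. Altogether,
\[
\theta\to\alpha\to\gamma\to\beta\to\theta' .
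\]
Modes other than $1,2,3$ were used only through Lemma \ref{lem:ladder}, which proves the claim about the modes.
\end{proof}

\begin{remark}
For distinct positive coefficients, Theorem \ref{thm:main} says that every $x\in\oi{0}{1/2}^n$ can be steered exactly to every point of $\oi{1/(2N)}{1/2}^n$. By reflection, the same holds in the other cells of the state space. Taking $n=2$ and $N\to\infty$ recovers \cite[Theorem 1]{wu}.
\end{remark}

\begin{remark}
The box $B_N$ fills the fraction $(1-1/N)^n$ of the state space. Take $N=2^{k-2}+1$ with $k\ge3$. Then $k$ modes control $n$ distinct particles on a fraction at least $1-n2^{2-k}$ of each cell. For example, twelve modes control 60 distinct particles on more than $94\%$ of a cell. For a fixed fraction, the highest mode number must still grow linearly in $n$, but $O(\log n)$ different modes are enough. This does not conflict with the bound of $n+1$ modes in \cite{zhou,shaglwf,wu}, which concerns instantaneous motion in all directions.
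\end{remark}

Since $n$ is unrestricted, whole clouds of finitely many particle types can be shaped independently.

\begin{corollary}
Let $N\ge3$, let $a_1,\dots,a_m$ be distinct and nonzero, and let $Q\subset\oi{\pi/N}{\pi}$ be a compact interval. Let $F_1,\dots,F_m:Q\to\oi{\pi/N}{\pi}$ be continuous and strictly increasing. For every $\epsilon>0$ there is one switching control $w$ with $|\varphi_w^{a_j}-F_j|\le\epsilon$ on $Q$ for all $j\in{\rm I}_m$.
\end{corollary}

\begin{proof}
Partition $Q$ into finitely many intervals on which each $F_j$ varies by at most $\epsilon$. Place one particle of each type at each partition point. Theorem \ref{thm:main} gives a control with $\varphi_w^{a_j}=F_j$ at all these points. Both maps are increasing, so the estimate holds in between.
\end{proof}

\section{Mode and Switching Number Analysis}

We now ask whether fewer modes would do, and how often the mode has to be changed.

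\subsection{Two modes are not enough}

Suppose that only two modes $u<v$ are available. A single particle can be moved both ways precisely where $s_us_v<0$. On each connected component of this set, one mode is positive and the other negative, so the particle can be steered between any two points. This property never extends to two distinct positive particles.

\begin{theorem}\label{thm:two}
Let $0<A_1<A_2$ and $u<v$, and let $I$ be a connected component of $\{y\in\oi{0}{\pi}:s_u(y)s_v(y)<0\}$. There are $\theta,\theta'\in I^2$ such that no switching control with modes $u,v$ sends $\theta$ to $\theta'$. In particular, Theorem \ref{thm:main} fails for $N=2$, where $I^2=B_2$.
\end{theorem}

\begin{proof}
At each endpoint of $I$, one of the two modes vanishes. Depending on the sign of the other, either the endpoint cannot be reached from $I$, or a particle that has reached it cannot return to $I$. Thus a trajectory that starts and ends in $I^2$ stays in $I^2$.

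Let $r=s_v/s_u$ on $I$. Then $r'=W/s_u^2$, where $W=s_v's_u-s_vs_u'$ satisfies
\[
W'=(u^2-v^2)s_us_v>0 .
\]
If $W$ has a zero in $I$, call it $y_*$. Otherwise $r$ is strictly monotone, and we let $y_*$ be an endpoint of $I$ with $s_u(y_*)\ne0$. Such an endpoint exists because $I$ has length at most $\pi/v<\pi/u$. In both cases there is $\sigma\in\{-1,1\}$ such that $\sigma r(y)$ increases as $y\in I$ moves away from $y_*$. On $I^2$ define
\[
V(\theta)=\sigma\left(\frac{P(\theta_2)}{A_2}-\frac{P(\theta_1)}{A_1}\right),\quad P(y)=\int_{y_*}^y\frac{dz}{s_u(z)} .
\]
Under mode $u$ we have $\dot V=0$. Under mode $v$ we have $\dot V=\sigma r(\theta_2)-\sigma r(\theta_1)$.

If $V(\theta)=0$, then $P(\theta_2)=(A_2/A_1)P(\theta_1)$. So either both particles are at $y_*$, or they are on the same side of $y_*$ with the second one farther away. Hence $\dot V\ge0$ on $\{V=0\}$ for both modes. Since $\nabla V$ never vanishes, on each compact subset of $I^2$ there is a constant $C$ with $\dot V\ge-C|V|$. By Gr\"onwall's inequality, $V$ remains positive along any trajectory in $I^2$ on which it is initially positive.

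Finally, $V$ takes both signs. Indeed, for $y\in I\setminus\{y_*\}$, its limits at $(y_*,y)$ and $(y,y_*)$ are $\sigma P(y)/A_2$ and $-\sigma P(y)/A_1$. It remains to choose $\theta$ and $\theta'$ with $V(\theta)>0>V(\theta')$.
\end{proof}

\subsection{The number of switches}

The proof of Theorem \ref{thm:main} involves fast switching. For distinct positive particles, a fourth mode removes the need for it.

\begin{theorem}\label{thm:arcs}
Let $N\ge4$ and let the $A_i$ be positive and distinct. Let $L$ be the least number such that every state of $B_N$ can be sent to every other by a switching control with at most $L$ arcs. Then
\[
\max\{n,\log_2N\}\le L\le 2n+1+\lceil\log_2(N-1)\rceil .
\]
\end{theorem}

\begin{proof}
Let $\theta,\theta'\in B_N$. By \eqref{eq:lin}, one long arc of mode 2 sends $\theta$ into the neighborhood $U_4$ of $\frac\pi2\one$. By Lemma \ref{lem:ladder} for the coefficients $-A_i$ and by \eqref{eq:rev}, the target $\theta'$ is reached with $K$ arcs from some $\beta\in\oi{\pi/4}{3\pi/4}^n$. The backward trajectory of mode 4 through $\beta$ converges to $\frac\pi2\one$. So $\beta$ is reached from a point of $U_4$ by one arc of mode 4.

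Lemma \ref{lem:local} joins the two points of $U_4$ with $2n$ arcs. The last of these has mode 4 and merges with the following arc. The total is $1+2n+K$.

For the lower bound, fix an initial state. The states reached with fewer than $n$ arcs lie in finitely many smooth images of $\R^{n-1}$, one for each sequence of modes. They form a null set, so $L\ge n$.

During an arc of mode $u$, a positive particle that moves downward stays in an interval $\oi{k\pi/u}{(k+1)\pi/u}$ with $k$ odd. Its coordinate is therefore at most halved. Taking initial positions near $\pi$ and targets near $\pi/N$ gives $2^L\ge N$.
\end{proof}

\section{Conclusion}

In the ideal 1D model with $N\ge3$ modes, any number of particles of nonzero contrast can be steered exactly between states outside wall layers of width $1/(2N)$. The only conditions are that no particle crosses the center and that identical particles keep their order. The layers cannot be made thinner, and two modes do not suffice. For distinct positive particles and $N\ge4$, the optimal worst-case number of switches is of order $n+\log N$.

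The controls are open-loop and require exact knowledge of the coefficients. They pass close to unstable equilibria, and we have not estimated their duration or their sensitivity to noise. Robust feedback versions, interacting particles and continuous size distributions remain to be studied.

\end{document}
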